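\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{\bfseries\Large Multi-scale complex systems with a single fixed point\\ above the Kac--Rice threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

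\begin{abstract}
\noindent
Ipsen and Forrester showed that the mean number of fixed points of a layered Gaussian system depends on the correlation kernels through one parameter only, and is exponentially large in the dimension $N$ above a threshold. We show that this universality does not extend to the typical number. For every value of the parameter, an explicit sum of $L$ Gaussian kernels gives a single-layered system which has exactly one fixed point with probability $1-O(N^3/\sqrt L)$. Thus, if the kernel may depend on $N$, polynomially many length scales remove the phase transition while leaving the mean unchanged. In a multi-layered system it is enough to modify one layer. For a single layer, with dimension and parameter fixed, the example is optimal up to a constant: among all kernels of bandwidth at most $\Lambda$, the least possible probability of having several fixed points is of order $(\log\Lambda)^{-1/2}$.
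\end{abstract}

\section{Introduction}

May's random linear model~\cite{May} tells us when a given fixed point of a large complex system should be stable. It cannot tell us how many fixed points there are, since this is a global property of the non-linear system
\begin{equation}\label{dyn}
x(t+1)=f(x(t)),\qquad f:\R^N\to\R^N.
\end{equation}
When $f$ is built from homogeneous Gaussian fields, the \emph{mean} number of fixed points is given by the Kac--Rice formula. It was found for gradient fields by Fyodorov~\cite{F04}, for non-gradient fields by Fyodorov and Khoruzhenko~\cite{FK}, and for compositions of independent layers by Ipsen and Forrester~\cite{IF}. In each case the mean becomes exponentially large beyond a critical disorder strength, whatever the shape of the correlations. This is commonly read as a universal transition from one fixed point to very many. The distribution of the number of fixed points above the threshold is the first open problem listed in~\cite{IF}.

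Later work has largely supported this reading. For certain models on the sphere, concentration around the mean was proved by the second moment method, see Subag~\cite{Subag} for the gradient case and Kivimae~\cite{Kiv} for the non-gradient case. Closest to our question is a recent replica computation for the model of~\cite{FK} by Lacroix-A-Chez-Toine, Le~Doussal and Ros~\cite{LLR}, in which the shape of the kernel is fixed as $N\to\infty$. They find that a gradient component makes the typical growth rate depend on the kernel. However, the location of the transition remains universal, and in the fully non-reciprocal case (where the Jacobian is a Ginibre matrix, as in~\cite{IF}) the typical and mean growth rates agree.

Here we ask what can be said about the number of fixed points for \emph{all} kernels with a given disorder strength. We construct kernels for which the fixed point is unique with high probability at any disorder strength, and for a single layer in fixed dimension we prove a matching lower bound valid for every kernel. To our knowledge, no example of this kind was known. Our kernels involve a number of length scales that grows with $N$, so there is no conflict with~\cite{LLR}. Rather, they show that results on the typical count must restrict the kernel, although results on the mean need not.

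The construction is a Gaussian relative of the Takagi function. Almost all level sets of that function are finite, as shown by Buczolich~\cite{Buc}, while their mean cardinality is infinite, as shown by Lagarias and Maddock~\cite{LM}. The idea of viewing the slope of such a function across scales as a martingale, and of stopping it at zero, is classical in one variable~\cite{Kah,AP}. We apply it to the Jacobian determinant inside the Kac--Rice formula, where it leads to a Wishart process~\cite{Bru,DDMY}.

The remainder of the paper has the following structure. Section~\ref{model} recalls the model and states the results. Section~\ref{large} draws the consequences for large systems and adds a second moment bound. Section~\ref{outlook} contains a summary and some open problems. The two theorems are proved in Appendices~\ref{appA} and~\ref{appB}.

\section{The model and main results}\label{model}

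As in~\cite{IF}, a system of depth $D$ is a map $f=f^{(1)}\circ\cdots\circ f^{(D)}$ whose layers $f^{(d)}:\R^{N_d}\to\R^{N_{d-1}}$, with $N_0=N_D=N$, are independent centred Gaussian fields with
\begin{equation}
\E\big[f_i^{(d)}(x)f_j^{(d)}(y)\big]=\delta_{ij}\,\kappa_d\big(\abs{x-y}^2/2\big).
\end{equation}
We call such a kernel $\kappa_d:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is twice continuously differentiable, tends to zero at infinity, and has $\sigma_d^2:=-\kappa_d'(0)>0$. The layer then has $C^1$ samples. For $D=1$ we drop the index $d$. We write $\cN$ for the number of fixed points, and measure the disorder strength by
\[
\hat\sigma:=\sqrt N\,(\sigma_1\cdots\sigma_D)^{1/D}.
\]
Ipsen and Forrester proved that
\begin{equation}\label{mean}
\E[\cN]=\E\,\abs{\det(J_1\cdots J_D-I)},
\end{equation}
where the $J_d$ are independent $N_{d-1}\times N_d$ matrices with i.i.d.\ centred Gaussian entries of variance $\sigma_d^2$. For fixed $\hat\sigma>1$, $D$ and $N_d-N\geq0$, they deduced that as $N\to\infty$
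\begin{equation}\label{asym}
\E[\cN]\sim\sqrt2\,\hat\sigma^{\sum_d(N_d-N)}e^{ND\,\Sigma(\hat\sigma)},\qquad
\Sigma(\hat\sigma):=\log\hat\sigma+\tfrac12\big(\hat\sigma^{-2}-1\big).
\end{equation}

Our example spreads the variance of the Jacobian evenly over $L$ dyadic scales. Let $\varphi_1,\dots,\varphi_L$ be independent layers with kernel $e^{-r}$, let $\alpha>0$, and put
\begin{equation}\label{example}
f_L(x)=\frac{\alpha}{\sqrt L}\sum_{k=1}^L2^{-k}\varphi_k(2^kx),\qquad\text{with kernel}\qquad
\kappa^{(L)}(r)=\frac{\alpha^2}{L}\sum_{k=1}^L4^{-k}e^{-4^kr}.
\end{equation}
This kernel is analytic, decays exponentially and is admissible in every dimension. Its derivative at zero is $-\alpha^2$, and the same is true for the kernel of $\eps f_L(x/\eps)$. Hence the mean~\eqref{mean} depends on neither $L$ nor $\eps$.

\begin{theorem}\label{main}
Let $N,L\geq1$ and $\sigma_1,\dots,\sigma_D>0$ be arbitrary, and take $\alpha=\sigma_D$.

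\textup{(i)} For the single-layered system $f=f_L$ we have, with an absolute constant $C$,
\begin{equation}
\P(\cN\neq1)\leq C\,\hat\sigma^3\frac{N^3}{\sqrt L}.
\end{equation}

\textup{(ii)} Let $D\geq2$, let $\kappa_1,\dots,\kappa_{D-1}$ be any admissible kernels with $-\kappa_d'(0)=\sigma_d^2$, and let $f^{(D)}(x)=\eps f_L(x/\eps)$. For all sufficiently small $\eps>0$ (depending on all the other data),
\begin{equation}
\P(\cN\neq1)\leq C\,\hat\sigma^{3D}\frac{N^3}{\sqrt L},
\end{equation}
where $C$ depends only on $D$ and on an upper bound for $\max_dN_d/N$.
\end{theorem}

One may wonder whether a better kernel could achieve the same with fewer scales. A dimensionless measure of the range of scales present in a kernel is its \emph{bandwidth}
\begin{equation}
\Lambda(\kappa):=\frac{\kappa(0)\,\kappa''(0)}{\kappa'(0)^2}.
\end{equation}
It equals one for a single Gaussian kernel, and $\Lambda(\kappa^{(L)})\leq4^L$.

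\begin{theorem}\label{lower}
Let $D=1$ and fix $N\geq1$ and $\sigma>0$. There is a constant $c=c(N,\sigma)>0$ such that every admissible kernel with $-\kappa'(0)=\sigma^2$ satisfies
\begin{equation}
\P(\cN\neq1)\geq\frac{c}{\sqrt{\log(2+\Lambda(\kappa))}}.
\end{equation}
\end{theorem}

Taking $L=\lfloor\log_4\Lambda\rfloor$ in Theorem~\ref{main}(i), we conclude that for $D=1$ and $\Lambda\geq4$
\begin{equation}\label{minimax}
\inf\big\{\P(\cN\neq1):\ -\kappa'(0)=\sigma^2,\ \Lambda(\kappa)\leq\Lambda\big\}\asymp\frac1{\sqrt{\log\Lambda}},
\end{equation}
with implied constants depending only on $N$ and $\sigma$.

The construction has two qualitative extensions, both in fixed dimension. The first raises the disorder strength of any system while leaving its actual number of fixed points unchanged with high probability. The second dispenses with isotropy.

\begin{proposition}\label{ext}
\textup{(i)} Take any system of depth $D\geq1$ with admissible kernels, and let $\cN_0$ be its number of fixed points. Let $\cN$ be the number of fixed points after adding an independent field $\eps f_L(x/\eps)$ to the layer $f^{(D)}$, which increases $\sigma_D^2$ by $\alpha^2$. Then, for every $\alpha>0$,
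\[
\lim_{L\to\infty}\limsup_{\eps\to0}\P(\cN\neq\cN_0)=0.
\]

\textup{(ii)} Let $\varphi:\R^N\to\R^N$ be any centred homogeneous Gaussian field with $C^2$ samples, and let $\varphi_1,\varphi_2,\dots$ be independent copies. The map $L^{-1/2}\sum_{k=1}^L2^{-k}\varphi_k(2^kx)$ has the same mean number of fixed points as $\varphi$, and it has exactly one fixed point with probability tending to one as $L\to\infty$.
\end{proposition}

The superposition in part (ii) preserves the law of the Jacobian as well as the properties of being a gradient or divergence-free. It therefore provides examples within the models of~\cite{F04,FK,LLR}.

Before turning to large systems, it is instructive to look informally at the case $N=D=1$. Zoom in on a point and follow the slope of $x-f_L(x)$ at resolution $2^{-j}$. As $j$ runs from $0$ to $L$, this slope is a random walk $A_j$ which starts at $1$ and has steps of size $\sigma/\sqrt L$. The Kac--Rice formula weights a path by $\abs{A_L}$, and the total weight is $\E[\cN]$. By optional stopping, the paths that never reach zero carry weight approximately one. A second fixed point at distance $2^{-j}$ requires $A_j$ to be within about one step of zero, and the positive paths which come this close carry weight $O(L^{-1/2})$. So the mean number of fixed points that have no companion is $1-O(L^{-1/2})$. But this mean is just $\P(\cN=1)$.

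\section{Asymptotic behaviour for large systems}\label{large}

Throughout this section $D=1$. Fix $\hat\sigma>1$ and let $L/N^6\to\infty$. Then Theorem~\ref{main} and~\eqref{asym} give
\begin{equation}\label{contrast}
\P(\cN=1)\to1\qquad\text{while}\qquad\E[\cN]\sim\sqrt2\,e^{N\Sigma(\hat\sigma)}.
\end{equation}
The mean is thus carried by rare samples. Perhaps surprisingly, they are only polynomially rare when $L$ is polynomial in $N$. This is a consequence of the next bound, which is weaker than Theorem~\ref{lower} in its dependence on the bandwidth, but explicit in $N$.

\begin{proposition}\label{second}
For every $\hat\sigma>1$ there is a constant $c>0$ such that, for all $N$ and all admissible kernels with $-\kappa'(0)=\hat\sigma^2/N$,
\[
\P\big(\cN\geq\tfrac12\E[\cN]\big)\geq\frac{c}{N\log(2+\Lambda(\kappa))}.
\]
\end{proposition}

\begin{proof}
Constants may depend on $\hat\sigma$. Put $r=\abs y^2/2$, $\psi(r)=\kappa(0)-\kappa(r)$ and $u=r/(2\psi(r))$. For $r>0$ we have $0<\psi(r)\leq\kappa(0)$, since $\psi(r)=0$ would make the field periodic. We apply the two-point Kac--Rice formula~\cite[Theorem~6.3]{AW} at $x$ and $x+y$, integrate over $x$, and use polar coordinates for $y$. As $f(y)-f(0)$ has covariance $2\psi(r)I$, this gives
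\begin{equation}\label{twopoint}
\E[\cN(\cN-1)]=\int_0^\infty\frac{u^{N/2}e^{-u}}{\Gamma(N/2)}\,
\E\Big[\prod_{z\in\{0,y\}}\abs{\det(I-\nabla f(z))}\,\Big|\,f(y)-f(0)=y\Big]\frac{dr}r,
\end{equation}
where $y=\sqrt{2r}\,e_1$. In the law of either matrix, the conditioning changes only the first column. This column stays independent of the others and acquires mean $(1-b)e_1$ and covariance $vI$, where $b=r\psi'/\psi$ and $v=\sigma^2-b\psi'$. By the Cauchy--Schwarz inequality and expansion along the first column, the conditional expectation is at most $q(r)\,\E[\det(I-J_1)^2]$, where $q=\max\{(1-b)^2,v/\sigma^2\}$. Expanding in principal minors,
\[
\E[\det(I-J_1)^2]=\sum_{k=0}^N\binom Nk k!\,\sigma^{2k}\leq N!\,\sigma^{2N}e^{1/\sigma^2}\leq e\sqrt N\,e^{2N\Sigma(\hat\sigma)}.
\]

Since $v\geq0$ we have $b^2\leq2\sigma^2u$, so $q\leq2+4\sigma^2u$. Let $r_0=\sigma^2/\kappa''(0)$ and $r_1=(N+2)\kappa(0)$, so that $r_1/r_0\leq3\hat\sigma^2\Lambda(\kappa)$. We bound the integral of $q\,u^{N/2}e^{-u}/\Gamma(N/2)$ with respect to $dr/r$ in three ranges.

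First let $r\leq r_0/2$. The spectral measure $\nu$ of a coordinate of $f$ satisfies
\begin{equation}\label{moments}
\int d\nu=\kappa(0),\qquad\int\omega_1^2\,d\nu=\sigma^2,\qquad\int\omega_1^4\,d\nu=3\kappa''(0),
\end{equation}
and $\psi'(r)=\abs y^{-1}\int\omega_1\sin(\omega_1\abs y)\,d\nu$. Hence $\sigma^2(1-r/r_0)\leq\psi'(r)\leq\sigma^2$. It follows that $\abs{1-b}\leq r/r_0$ and $q\leq2r/r_0$. Since $u^{N/2}e^{-u}/\Gamma(N/2)\leq C\sqrt N$, this range contributes at most $C\sqrt N$.

For $r_0/2\leq r\leq r_1$ the integrand is at most $C\sqrt N$, and the contribution is at most $C\sqrt N\log(2+\Lambda(\kappa))$.

For $r\geq r_1$ we have $u\geq r/(2\kappa(0))\geq N/2+1$. The function $(2+4\sigma^2u)u^{N/2}e^{-u}$ is decreasing there, so we may replace $u$ by $r/(2\kappa(0))$. The contribution is at most $2+2\hat\sigma^2$.

With~\eqref{asym} and $\cN\geq1$ we obtain $\E[\cN^2]\leq CN\log(2+\Lambda(\kappa))\,\E[\cN]^2$, and the Paley--Zygmund inequality finishes the proof.
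\end{proof}

Zero and $\Sigma(\hat\sigma)$ are not the only growth rates compatible with a given mean. For moments of order less than one, every intermediate rate occurs.

\begin{corollary}
Let $\hat\sigma>1$ and $0\leq S\leq\Sigma(\hat\sigma)$. There are admissible kernels, one for each $N$ and all with disorder strength $\hat\sigma$, such that $N^{-1}\log\E[\cN^p]\to pS$ for every $0<p<1$.
\end{corollary}

\begin{proof}
If $S>0$, write $S=\Sigma(\hat\sigma_0)$ with $1<\hat\sigma_0\leq\hat\sigma$, and let $\cN_0$ be the count for the kernel $e^{-\hat\sigma_0^2r/N}$. Jensen's inequality and Proposition~\ref{second} give $N^{-1}\log\E[\cN_0^p]\to pS$. If $S=0$, put $\cN_0=1$. By Proposition~\ref{ext}(i) or Theorem~\ref{main}(i), there is a system of disorder strength $\hat\sigma$ with $\P(\cN\neq\cN_0)\leq e^{-N^2}$. H\"older's inequality then yields $\abs{\E[\cN^p]-\E[\cN_0^p]}\leq\E[\cN+\cN_0]^p\,e^{-(1-p)N^2}\to0$.
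\end{proof}

\section{Summary and outlook}\label{outlook}

We have examined how far the universality found in~\cite{IF} can be pushed. Fix the dimensions and the parameters $\sigma_d$, and note that $\E[\cN]>1$ by~\eqref{mean}. By Theorem~\ref{main} and H\"older's inequality, the kernels can be varied so that $\E[\cN^p]\to1$ for all $0<p<1$ and $\E[\cN^p]\to\infty$ for all $p>1$. Thus there is no universal upper bound on the variance, and no universal lower bound on the typical count beyond the trivial $\cN\geq1$. For a single layer, \eqref{minimax} gives the exact order at which the bandwidth can suppress additional fixed points.

Three problems remain open. The first is to find how many scales are really needed for~\eqref{contrast}. We have shown that $L\gg N^6$ is sufficient, but we do not expect this exponent to be optimal, and we have not tracked the dependence of the constant in Theorem~\ref{lower} on $N$. The second is to extend the lower bounds to $D\geq2$. The third concerns dynamics. We make no claim that the unique fixed point is stable, and it would be interesting to know whether the periodic orbits of~\eqref{dyn} still detect the threshold $\hat\sigma=1$ in our example.

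\appendix

\section{Proof of the main theorem}\label{appA}

We establish four lemmas and then treat the single-layer case, the multi-layer case and general fields in turn. In this appendix $C$ denotes absolute constants, $\norm\cdot$ is the operator norm, and a \emph{field} is a centred homogeneous Gaussian field with $C^1$ samples. The supremum of a field over a unit cube has Gaussian tails, so by the Borel--Cantelli lemma there is almost surely a finite $K$ with
\begin{equation}\label{growth}
\abs{f(x)}\leq K\sqrt{1+\abs x}\qquad\text{for all }x.
\end{equation}
We begin with a weighted form of the Kac--Rice formula.

\begin{lemma}\label{palm}
Let $f:\R^N\to\R^N$ be a field and $A$ an invertible matrix. Put $g(x)=Ax-f(x)$ and $g_x(y)=g(x+y)-g(x)$. For every measurable functional $\Phi\geq0$,
\begin{equation}
\E\sum_{x:\,g(x)=0}\Phi(g_x)=\E\Big[\frac{\abs{\det\nabla g(0)}}{\abs{\det A}}\,\Phi(g_0)\Big].
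\end{equation}
Almost surely, the zeros of $g$ are non-degenerate and finite in number, and the signs of $\det\nabla g/\det A$ at the zeros add up to one.
\end{lemma}

\begin{proof}
Since $g(\cdot+A^{-1}z)-z$ has the law of $g$, the quantity $\E\sum_{g(x)=z}\Phi(g_x)$ does not depend on $z$. Integrating it over $z\in[0,1]^N$ and using the area formula, we find that it equals
\[
\int_{\R^N}\E\big[\ind\{g(x)\in[0,1]^N\}\abs{\det\nabla g(x)}\,\Phi(g_x)\big]dx.
\]
Now $(g(x),g_x)$ has the law of $(Ax+g(0),g_0)$, and integration over $x$ gives the formula. The choices $\Phi=1$ and $\Phi(h)=\ind\{\det\nabla h(0)=0\}$ give finiteness and non-degeneracy. By~\eqref{growth}, $g$ has the same degree as $A$ on large balls.
\end{proof}

Next we separate the scales. A \emph{band} of order $k\in\Z$ and strength $\delta$ is a field $h:\R^N\to\R^N$ with i.i.d.\ coordinates whose spectral measure $\nu$ is rotation invariant and satisfies
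\[
\int\omega_1^2\,d\nu=\delta^2,\qquad\int d\nu\leq4^{1-k}\delta^2,\qquad\int\omega_1^4\,d\nu\leq3\cdot4^k\delta^2.
\]
By~\eqref{moments}, the $k$-th term of $f_L$ is a band of order $k$ and strength $\alpha/\sqrt L$. For $y\neq0$ let $j(y)$ be the integer $j$ with $2^{-j-1}<\abs y\leq2^{-j}$, and define the seminorm
\[
[h]_k:=\norm{\nabla h(0)}+\sup_{y\neq0}\,2^{\abs{j(y)-k}/2}\,\frac{\abs{h(y)-h(0)-\ind\{k\leq j(y)\}\nabla h(0)y}}{\abs y}.
\]

\begin{lemma}\label{band}
Let $h$ be a band of order $k$ and strength $\delta$, let $J=\nabla h(0)$, and put $h^\perp=h-\E[h\,|\,J]$. Then $h^\perp$ is independent of $J$, and
\[
[h]_k\leq C\norm J+[h^\perp]_k,\qquad\E\big[[h^\perp]_k^4\big]\leq CN^2\delta^4.
\]
\end{lemma}

\begin{proof}
Independence holds by Gaussian regression. By scaling we may take $k=0$ and $\delta=1$. For $j\in\Z$ and $\abs z\leq1$ put
\[
R_j(z)=2^j\big(h(2^{-j}z)-h(0)\big)-\ind\{j\geq0\}Jz.
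\]
Each coordinate of $R_j(z)$ has standard deviation at most $4\cdot2^{-\abs j}$. This follows from the spectral representation, using $\abs{e^{it}-1-it}\leq t^2/2$ for $j\geq0$ and $\abs{e^{it}-1}\leq2$ for $j<0$. Each coordinate of $R_j(z)-R_j(z')$ has standard deviation at most $2\abs{z-z'}$. Apply Dudley's entropy bound and Gaussian concentration~\cite{AT} to $w\cdot R_j(z)$ on the product of two unit balls. They show that $\sup_z\abs{R_j(z)}$ has $L^4$ norm at most $C2^{-\abs j}\sqrt{N(1+\abs j)}$. Since $[h]_0\leq\norm J+2\sum_j2^{\abs j/2}\sup_z\abs{R_j(z)}$ and $\E\norm J^4\leq CN^2$, we get $\E\big[[h]_0^4\big]\leq CN^2$.

By isotropy, $\E[h(y)\,|\,J]=\gamma(y)Jy$ for a scalar function $\gamma$ with $\gamma(0)=1$. Thus $\E[R_j(z)\,|\,J]=(\gamma(2^{-j}z)-\ind\{j\geq0\})Jz$. Conditional expectation does not increase variance, so $\abs{\gamma(y)-\ind\{j(y)\geq0\}}\leq8\cdot2^{-\abs{j(y)}}$. Therefore $[h-h^\perp]_0\leq9\norm J$, and both claims follow from the triangle inequality.
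\end{proof}

Now let $f=\sum_kh_k$ be a sum of independent bands, where $h_k$ has order $k$ and strength $\delta_k$, and $\sum_k\delta_k<\infty$. Put
\[
\xi_k=[h_k]_k,\qquad t_k=\sum_{l\leq k}\delta_l^2,\qquad T=\sum_l\delta_l^2.
\]
Almost surely $\sum_k\xi_k<\infty$. The matrices $\nabla h_k(0)$ have i.i.d.\ entries of variance $\delta_k^2$. We may therefore write $\nabla h_k(0)=B(t_k)-B(t_{k-1})$, where $B$ is a standard $N\times N$ matrix Brownian motion independent of all the $h_k^\perp$. Let $\cF_t$ be the filtration of $B$. Put $A(t)=A-B(t)$, so that $\nabla g(0)=A(T)$, and let $s(t)$ be the smallest singular value of $A(t)$. We say that the scale $j$ is \emph{occupied} if $g_0$ has a zero $y\neq0$ with $j(y)=j$.

\begin{lemma}\label{occupied}
If $j$ is occupied, then there is an index $i$ with $\xi_i>0$ such that
\[
s(t_j)\leq C\,2^{-\abs{j-i}/4}\xi_i\qquad\text{and}\qquad s(t_{i-1})\leq C\xi_i.
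\]
\end{lemma}

\begin{proof}
If $j(y)=j$, then $\abs{g_0(y)-A(t_j)y}\leq\abs y\sum_k2^{-\abs{j-k}/2}\xi_k$ by the definition of the seminorms. So if $j$ is occupied, $s(t_j)\leq\sum_k2^{-\abs{j-k}/2}\xi_k$. Let $m=\max_k2^{-\abs{j-k}/4}\xi_k$ be attained at $k=i$. Then $\xi_k\leq2^{\abs{j-k}/4}m$ for all $k$, which gives $s(t_j)\leq Cm$. Moreover, $\norm{A(t_j)-A(t_{i-1})}$ is at most the sum of $\xi_k$ over all $k$ between $i$ and $j$ inclusive. This sum is at most $C2^{\abs{j-i}/4}m=C\xi_i$.
\end{proof}

The determinant is affine in each entry, so $\det A(t)$ is a martingale. Let $\tau$ be its first zero. By optional stopping,
\begin{equation}\label{Q}
\frac{d\Q_A}{d\P}:=\frac{\det A(T\wedge\tau)}{\det A}=\ind\{\tau>T\}\frac{\abs{\det A(T)}}{\abs{\det A}}
\end{equation}
defines a \emph{probability} measure, which is dominated by the Kac--Rice weight in Lemma~\ref{palm}. Under $\Q_A$ the process $A(t)$ is a time-homogeneous Markov process on the invertible matrices (a Doob transform). The fields $h_k^\perp$ keep their law and remain independent of it.

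\begin{lemma}\label{wishart}
Let $0<t\leq T$. Under $\Q_A$, the singular values of $A(t)$ are distributed as those of $X=\tilde A+\sqrt t\,Z$. Here $\tilde A$ is $A$ with two zero rows appended, and $Z$ is an $(N+2)\times N$ standard Gaussian matrix. Furthermore,
\begin{align}
\Q_A(s(t)\leq x)&\leq Cx^3\min\big\{(N/t)^{3/2},\,N^3\norm{A^{-1}}^3\big\},\label{small}\\
\E_{\Q_A}\norm{A(t)-A}^4&\leq CN^2t^2.\label{incr}
\end{align}
\end{lemma}

\begin{proof}
The first statement is an instance of the absolute continuity relations in~\cite{DDMY}, and we recall the argument. By Girsanov's theorem,
\begin{equation}\label{sde}
dA(t)=d\beta(t)+(A(t)^{-1})^{\top}dt
\end{equation}
with $\beta$ a matrix Brownian motion under $\Q_A$. By It\^o's formula, $W=A(t)^{\top}A(t)$ solves the Wishart equation $dW=\sqrt W\,d\tilde\beta+d\tilde\beta^{\top}\sqrt W+(N+2)I\,dt$ for another Brownian motion $\tilde\beta$. The Gram matrix of an $(N+2)\times N$ Brownian motion started at $\tilde A$ solves the same equation. The solution is unique in law~\cite{Bru}; indeed, the coefficients are locally Lipschitz on the positive definite cone, which $W$ does not leave.

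Let $d_i$ be the distance from the $i$-th column of $X$ to the span of the others. Given the other columns, $d_i$ is the length of a Gaussian vector in $\R^3$ with covariance $tI$. So the conditional probability that $d_i\leq x$ is at most $Cx^3t^{-3/2}$.

For a second bound, put $a=\norm{A^{-1}}^{-1}$ and let $Z'$ be $Z$ with its $i$-th column removed. If $\sqrt t\norm{Z'}\leq a/2$, the mean of that Gaussian vector has length
\[
\min_{w\perp e_i}\abs{\tilde A(e_i-w)-\sqrt tZw}\geq\min_w\big(a\sqrt{1+\abs w^2}-a\abs w/2\big)\geq a/2.
\]
Its density on the ball of radius $a/4$ about the origin is then at most $Ct^{-3/2}e^{-a^2/(32t)}\leq Ca^{-3}$. By Markov's inequality, $\sqrt t\norm{Z'}>a/2$ has probability at most $C(Nt)^{3/2}a^{-3}$, and on this event we use the first bound. Hence $d_i\leq x$ has probability at most $CN^{3/2}a^{-3}x^3$ for $x\leq a/4$, and trivially so for $x>a/4$.

Thus $\P(d_i\leq x)\leq\lambda x^3$ with $\lambda=C\min\{t^{-3/2},N^{3/2}a^{-3}\}$. In other words, $d_i^{-2}$ has weak $L^{3/2}$ quasi-norm at most $\lambda^{2/3}$. This quasi-norm is equivalent to a norm, and $s_{\min}(X)^{-2}\leq\tr(X^{\top}X)^{-1}=\sum_id_i^{-2}$. Hence $\P(s_{\min}(X)\leq x)\leq CN^{3/2}\lambda x^3$, which is~\eqref{small}.

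Finally, \eqref{small} gives $\E_{\Q_A}\norm{A(u)^{-1}}\leq C\sqrt{N/u}$. So $V=\int_0^t\norm{A(u)^{-1}}du$ has mean at most $C\sqrt{Nt}$ for every starting point. Writing $V^4$ as an integral over ordered times and using the Markov property, we get $\E_{\Q_A}[V^4]\leq4!\,(C\sqrt{Nt})^4$. Together with~\eqref{sde} this proves~\eqref{incr}.
\end{proof}

\paragraph{Single-layer case:}
In Lemma~\ref{palm}, let $\Phi(h)$ be the indicator that $0$ is the only zero of $h$. The left-hand side is then the probability that $g$ has exactly one zero. By~\eqref{Q}, the right-hand side is at least $\Q_A(\text{no scale is occupied})$. Lemma~\ref{occupied} therefore gives
\[
\P(g\text{ does not have exactly one zero})\leq\sum_{i:\,\delta_i>0}\Q_A\big(s(t_{i-1})\leq C\xi_i\big).
\]
By Lemma~\ref{band}, \eqref{incr} and the Markov property, $\E_{\Q_A}[\xi_i^4\,|\,\cF_{t_{i-1}}]\leq CN^2\delta_i^4$. So the $i$-th term is at most
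\[
C\,\E_{\Q_A}\min\Big\{1,\frac{N^2\delta_i^4}{s(t_{i-1})^4}\Big\}
\leq C\int_0^1\Q_A\big(s(t_{i-1})\leq\sqrt N\delta_i\,u^{-1/4}\big)du
\leq CN^{9/2}\norm{A^{-1}}^3\delta_i^3.
\]
Here we used the second bound in~\eqref{small}, which holds trivially also at $t=0$. Consequently
\begin{equation}\label{key}
\P\big(Ax=f(x)\text{ does not have exactly one solution}\big)\leq CN^{9/2}\norm{A^{-1}}^3\sum_k\delta_k^3.
\end{equation}
For $f=f_L$ we have $\sum_k\delta_k^3=\alpha^3/\sqrt L$. Taking $A=I$ and $\alpha=\hat\sigma/\sqrt N$ proves Theorem~\ref{main}(i).

\paragraph{Multi-layer case:}
Let now $f_L:\R^N\to\R^{N_{D-1}}$. For any $N\times N_{D-1}$ matrix $M$ we have
\begin{equation}\label{keyM}
\P\big(u=Mf_L(u)\text{ does not have exactly one solution}\big)\leq CN^{9/2}\norm M^3\alpha^3/\sqrt L.
\end{equation}
Indeed, by isotropy in the domain and codomain we may assume that $M$ is diagonal, with its $n$ non-zero singular values first. The last $N-n$ coordinates of a solution then vanish, and~\eqref{key} applies to the remaining system in dimension $n$.

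We prove Theorem~\ref{main}(ii) and Proposition~\ref{ext}(i) together. Let $G=f^{(1)}\circ\cdots\circ f^{(D-1)}$ (the identity if $D=1$), and let $H$ be either an admissible last layer or zero. Put
\[
F=G\circ H,\qquad F_\eps(x)=G\big(H(x)+\eps f_L(x/\eps)\big).
\]
As in~\cite{IF}, the fixed points of $F$ correspond to those of the block field
\[
(x^{(0)},\dots,x^{(D-1)})\mapsto\big(f^{(1)}(x^{(1)}),\dots,f^{(D-1)}(x^{(D-1)}),H(x^{(0)})\big),
\]
and the determinants of identity minus Jacobian agree at corresponding points. By Lemma~\ref{palm}, $F$ has almost surely finitely many fixed points $x_1,\dots,x_{\cN_0}$, all non-degenerate. Condition on $G$ and $H$. Choose disjoint balls of some radius $\rho$ about the $x_i$ on which $\abs{x-F(x)}\geq c\abs{x-x_i}$ with $c>0$.

By~\eqref{growth}, $\abs{\eps f_L(x/\eps)}\leq K\sqrt{\eps(1+\abs x)}$ for $\eps\leq1$. So $F_\eps\to F$ locally uniformly, and by~\eqref{growth} for the other layers, the fixed points of $F_\eps$ stay in a bounded set. Almost surely, they all lie in the chosen balls once $\eps$ is small.

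By homogeneity of $f_L$, the number of fixed points in the $i$-th ball has the same law as the number of solutions $\abs u\leq\rho/\eps$ of
\begin{equation}\label{zoom}
u=\eps^{-1}\big[G\big(H(x_i+\eps u)+\eps f_L(u)\big)-x_i\big].
\end{equation}
A solution satisfies $c\abs u\leq K'\abs{f_L(u)}$, where $K'$ is a local Lipschitz constant of $G$. By~\eqref{growth}, the solutions are bounded uniformly in $\eps$. As $\eps\to0$, the right-hand side of~\eqref{zoom} converges in $C^1$ on bounded sets to $\nabla F(x_i)u+\nabla G(H(x_i))f_L(u)$. The limiting equation is
\[
u=M_if_L(u),\qquad M_i=\big(I-\nabla F(x_i)\big)^{-1}\nabla G(H(x_i)).
\]
Its solutions are almost surely non-degenerate by Lemma~\ref{palm}, so~\eqref{zoom} has the same number of solutions for small $\eps$. Now~\eqref{keyM}, a union bound and Fatou's lemma give
\[
\limsup_{\eps\to0}\P(\cN\neq\cN_0)\leq\E\min\Big\{1,\ \frac{CN^{9/2}\alpha^3}{\sqrt L}\sum_{i=1}^{\cN_0}\norm{M_i}^3\Big\}.
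\]
Proposition~\ref{ext}(i) follows by dominated convergence. If $H=0$, then $F$ is constant, $\cN_0=1$ and $M_1=\nabla G(0)$. By homogeneity and independence of the layers, $M_1$ has the law of $J_1\cdots J_{D-1}$. Since $\E\norm{J_d}^3\leq C\sigma_d^3(\max_lN_l)^{3/2}$, Theorem~\ref{main}(ii) follows.

\paragraph{General fields:}
It remains to prove Proposition~\ref{ext}(ii). The superposition and $\varphi$ have Jacobians with the same law, so their mean counts agree by Lemma~\ref{palm}. Put $h_k(x)=L^{-1/2}2^{-k}\varphi_k(2^kx)$, so that $\xi_k=[h_k]_k=L^{-1/2}[\varphi_k]_0$. The seminorm $[\varphi]_0$ is finite by Taylor's theorem and~\eqref{growth}, so it has a fourth moment by Fernique's theorem. Hence $\max_k\xi_k\to0$ in probability.

Write $\nabla h_k(0)=B(t_k)-B(t_{k-1})$ with $t_k=k/L$, where now $B$ is a Brownian motion such that $B(1)$ has the law of $\nabla\varphi(0)$. Applying Lemma~\ref{palm} to $\sqrt t\,\varphi$ and counting zeros with signs gives $\E\det(A-B(t))=\det A$ for invertible $A$, and by continuity for all $A$. So the determinant of $A(t)=I-B(t)$ is again a martingale.

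The proof of Lemma~\ref{occupied} is deterministic, so no scale is occupied if $\min_{t\leq1}s(t)>C\max_k\xi_k$. The law of $B$ does not depend on $L$, so for every $x>0$ Lemma~\ref{palm} gives
\[
\liminf_{L\to\infty}\P(\cN=1)\geq\E\big[\det A(1)\,\ind\{\min\nolimits_{t\leq1}s(t)>x\}\big].
\]
As $x\to0$, the right-hand side tends to $\E\det A(1\wedge\tau)=1$.\qed

\section{Proof of the lower bound}\label{appB}

We prove Theorem~\ref{lower} using the notation of Appendix~\ref{appA} with $A=I$ and $T=\sigma^2$. Constants may now depend on $N$ and $\sigma$, but not on the kernel. The plan is to count fixed points with negative determinant whose companions lie at only boundedly many scales. Such points cannot be numerous, so their mean number bounds the probability that one exists.

\paragraph{Decomposition into bands:}
The spectral measure $\nu$ has no atom at the origin, as $\kappa$ decays. Restricting it to the shells $2^{k-1}<\abs\omega/\sqrt N\leq2^k$ writes $f$ as a sum of independent fields $h_k$. For a rotation invariant measure we have $\int\omega_1^2=\int\abs\omega^2/N$ and $\int\omega_1^4=3\int\abs\omega^4/(N(N+2))$. It follows that $h_k$ is a band of order $k$, and by~\eqref{moments} the strengths satisfy
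\[
\sum_k\delta_k^2=\sigma^2,\qquad\delta_k^2\leq\min\big\{4^k\kappa(0),\ 12\cdot4^{-k}\kappa''(0)\big\}.
\]
The minimum exceeds $\sigma^2$ for at most $C\log(2+\Lambda(\kappa))$ values of $k$. Using the Cauchy--Schwarz inequality for these and summing geometric series for the rest, we find
\[
\sigma\leq\sum_k\delta_k\leq C\sqrt{\log(2+\Lambda(\kappa))}.
\]
Put $\eta=\eta_0/\sum_k\delta_k$, where $\eta_0=\eta_0(N,\sigma)\leq1$ is small enough that $\eta^2\leq T/2$ and will be reduced further below. It suffices to show that $\P(\cN\neq1)\geq c\eta$.

\paragraph{Paths that cross once:}
Let $\theta=(\tau+\eta^2)\wedge T$. Almost surely $A(\theta)$ is invertible. Define a probability measure $\mu$ by
\begin{equation}\label{mu}
\frac{d\mu}{d\P}=\ind\{\det A(t)\neq0\text{ for }\theta\leq t\leq T\}\,\frac{\abs{\det A(T)}}{\abs{\det A(\theta)}}.
\end{equation}
Under $\mu$, the process $A(t)$ is a Brownian motion until time $\theta$ and follows $\Q_{A(\theta)}$ afterwards. We claim that
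\begin{equation}\label{musmall}
\mu(s(t)\leq x)\leq C(x^2+\eta x)\qquad\text{for }0\leq t\leq T,\ x>0.
\end{equation}

We first show that
\begin{equation}\label{killed}
\P(\tau>t,\ s(t)\leq x)\leq Cx^2.
\end{equation}
We may assume $t>0$ and $x\leq1/2$. By Lemma~\ref{wishart}, the left-hand side equals
\[
\E\big[\det(X^{\top}X)^{-1/2}\,\ind\{s_{\min}(X)\leq x\}\big].
\]
A matrix with $s_{\min}(X)\leq1/2$ is at distance at least $1/2$ from the mean of $X$. On this set the density of $X$ is at most $C\exp(-\tr X^{\top}X/(8T))$, uniformly in $t\leq T$. In terms of the singular values $s_l$, the flat measure has the weight $\prod_ls_l^2\prod_{k<l}\abs{s_k^2-s_l^2}$, while $\det(X^{\top}X)^{-1/2}=\prod_ls_l^{-1}$. So the expectation is at most $C\int_0^xs\,ds$, which proves~\eqref{killed}.

If $t<\tau\leq t+w$, then $s(t)\leq\sup_{v\leq w}\norm{B(t+v)-B(t)}$. This supremum is independent of $\cF_t$, so~\eqref{killed} gives $\P(t<\tau\leq t+w)\leq Cw$. Thus $\tau$ has a bounded density on $[0,T]$, and this density is the same under $\mu$ and $\P$.

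To prove~\eqref{musmall}, we split according to the value of $\tau$. The event $\tau>t$ contributes at most $Cx^2$ by~\eqref{killed}. If $\tau=t-v$ with $0<v\leq\eta^2$, then given $\cF_\tau$ the matrix $A(t)$ has independent Gaussian entries of variance $v$. Now $s(t)\leq x$ forces some column to lie within $\sqrt Nx$ of the span of the others, which has probability at most $Cx/\sqrt v$. Integrating over $v$ gives $C\eta x$. If $\tau=t-\eta^2-v$ with $v>0$, then~\eqref{small} bounds the conditional probability by $\min\{1,Cx^3v^{-3/2}\}$. Integrating over $v$ gives $Cx^2$. This proves~\eqref{musmall}.

\paragraph{The number of occupied scales:}
Let $n$ be the number of occupied scales, and put $\tilde\delta_j=\sum_k2^{-\abs{j-k}/8}\delta_k$. Take an occupied $j$ and the index $i$ from Lemma~\ref{occupied}. If $\xi_i\leq2^{\abs{j-i}/8}\delta_i$, then $s(t_j)\leq C\tilde\delta_j$. For a given $i$, the opposite inequality holds for at most $C\xi_i/\delta_i$ values of $j$. Therefore
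\begin{equation}\label{count}
n\leq\sum_j\ind\{s(t_j)\leq C\tilde\delta_j\}+C\sum_{i:\,\delta_i>0}\frac{\xi_i}{\delta_i}\,\ind\{s(t_{i-1})\leq C\xi_i\}.
\end{equation}
We have $\E_\mu[\xi_i^4\,|\,\cF_{t_{i-1}}]\leq C\delta_i^4$. To see this, use Lemma~\ref{band}, split the increment of $A$ over $[t_{i-1},t_i]$ at time $\theta$, and apply~\eqref{incr} to the part after $\theta$. By~\eqref{musmall}, the $i$-th term of the second sum in~\eqref{count} then has $\mu$-expectation at most
\[
C\,\E_\mu\min\Big\{1,\frac{\delta_i^3}{s(t_{i-1})^3}\Big\}\leq C\int_0^1\mu\big(s(t_{i-1})\leq\delta_iu^{-1/3}\big)du\leq C(\delta_i^2+\eta\delta_i).
\]
For the first sum we use~\eqref{musmall} and Young's convolution inequality. Altogether
\begin{equation}\label{En}
\E_\mu[n]\leq C\sum_k(\delta_k^2+\eta\delta_k)\leq C(\sigma^2+1).
\end{equation}

\paragraph{The sign of the determinant:}
With positive probability, $A(t)$ stays within operator distance $1/4$ of $\mathrm{diag}(1-4t/T,1,\dots,1)$ for all $t\leq T/2$. Hence the following $\cF_\tau$-event has positive probability, depending only on $N$ and $\sigma$: we have $\tau\leq T/2$, and the $N-1$ largest singular values of $A(\tau)$ lie in $[3/4,5/4]$. On this event $A(\theta)=A(\tau)+\eta Z$, with $Z$ an $N\times N$ standard Gaussian matrix independent of $\cF_\tau$. So
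\[
\det A(\theta)=\eta\tr\big(\mathrm{adj}(A(\tau))Z\big)+O\big(\eta^2(1+\norm Z)^N\big).
\]
Given $\cF_\tau$, the trace is a centred Gaussian with standard deviation at least $(3/4)^{N-1}$. If $\eta_0$ is small enough, the event $\mathcal E=\{\det A(\theta)\leq-\eta\}$ therefore satisfies $\mu(\mathcal E)=\P(\mathcal E)\geq c_0$ for a constant $c_0>0$. By~\eqref{En} and Markov's inequality, there is an integer $m=m(N,\sigma)$ with $\mu(\mathcal E\cap\{n\leq m\})\geq c_0/2$.

Let $Y$ be the set of fixed points $x$ for which $\det(I-\nabla f(x))<0$ and $j(x'-x)$ takes at most $m$ values as $x'$ ranges over the other fixed points. By Lemma~\ref{palm} and~\eqref{mu},
\begin{equation}\label{EY}
\E[\#Y]=\E\big[\abs{\det A(T)}\,\ind\{\det A(T)<0,\ n\leq m\}\big]
\geq\E_\mu\big[\abs{\det A(\theta)}\,\ind_{\mathcal E}\ind\{n\leq m\}\big]\geq\frac{c_0\eta}2.
\end{equation}

\paragraph{A packing bound:}
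Choose $K=K(N)$ such that every set of diameter $d$ in $\R^N$ can be partitioned into at most $K$ parts of diameter at most $d/4$. We claim that a finite set in which each point sees the others at no more than $m$ dyadic scales has at most $K^m$ elements. This is clear for $m=0$. For $m\geq1$, suppose that the set has diameter $d>0$ and partition it as above. Each point has another point at distance at least $d/2$, and the scale of that distance does not occur within its own part. So within each part every point sees at most $m-1$ scales, and the claim follows by induction.

In particular $\#Y\leq K^m$. If $Y$ is non-empty then $\cN\geq3$, because the signs of the determinants add up to one. Hence~\eqref{EY} gives
\[
\P(\cN\neq1)\geq K^{-m}\,\E[\#Y]\geq c\eta\geq\frac{c'}{\sqrt{\log(2+\Lambda(\kappa))}},
\]
which proves Theorem~\ref{lower}.\qed

\end{document}
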